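# On the exact stability gain of the perimeter penalization in the Dirichlet inverse obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Hölder exponent with which perimeter-penalized least squares, minimized over sets with a uniform cone property, recovers a smooth Dirichlet obstacle from one noisy boundary measurement. The exponent is $\min\{\mu^*/(1+\mu^*),\,2/3\}$, where $\mu^*$ is an index of regularity of the mean curvature of the obstacle divided by the normal derivative of the state. It is positive if and only if the boundary and this quotient are real-analytic. In the plane, exponents below $1/2$ are given by a harmonic measure. Without the perimeter, the exponent is zero for every smooth obstacle.

## 1 Introduction

This work concerns the accuracy of the shapes produced by a perimeter-penalized least-squares method. For the Dirichlet inverse obstacle problem, Caubet, Dambrine and Dardé [7] proved existence and convergence of minimizers under a uniform cone condition. They also obtained quadratic growth of the penalized functional, in the $H^1$ norm, around a stable critical shape. That estimate controls the distance to a minimizer for a fixed weight of the perimeter. It does not say how far the minimizer is from the obstacle. We therefore ask: *which obstacles does the perimeter recover with an error bounded by a power of the noise, and which power is it?*

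Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded connected open set with outer normal $n$. Let $K\subset\Omega$ be compact, $L=-\Delta+1$, and $g_{\rm N}\in H^{-1/2}(\partial\Omega)\setminus\{0\}$. For a Lipschitz open set $\omega\subset K$, the state $u_\omega\in H^1(\Omega\setminus\overline\omega)$ solves
$$
Lu_\omega=0\ \text{ in }\Omega\setminus\overline\omega,\qquad \partial_nu_\omega=g_{\rm N}\ \text{ on }\partial\Omega,\qquad u_\omega=0\ \text{ on }\partial\omega .
$$
The measurement is $F(\omega)=u_\omega|_{\partial\Omega}$. The true obstacle $\omega^*$ is known through a datum $g_{\rm D}$ with $\|g_{\rm D}-F(\omega^*)\|_{L^2(\partial\Omega)}\le\delta$. It is reconstructed by minimizing
$$
\mathcal L_\eta(\omega)=\tfrac12\|F(\omega)-g_{\rm D}\|_{L^2(\partial\Omega)}^2+\eta\,\mathcal P(\omega),
$$
where $\mathcal P$ is the perimeter, over the class $\mathcal O_\varepsilon$ of Lipschitz open subsets of $K$ whose exterior has the $\varepsilon$-cone property. Up to an additive constant, this is problem $(\mathcal P_{\varepsilon\eta})$ of [7].

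Under a priori bounds of finite order on the boundary, the inverse problem is logarithmically stable [1], and this cannot be improved [1, 8]. Hölder estimates are known in the plane when the unknown boundaries are assumed analytic a priori [5]. They do not apply in $\mathcal O_\varepsilon$, whose elements are only Lipschitz.

For linear Tikhonov regularization in Hilbert spaces, rates are characterized by source conditions and saturate at $\delta^{2/3}$ [10, 19]. The classical nonlinear theory requires in addition a small source element or a structural condition on the nonlinearity; see [10], and [16] for a recent result under range invariance. Source conditions for total variation involve the curvature [6], and logarithmic source conditions for obstacle problems were studied in [13]. Variational source conditions have been verified for medium scattering [14]. Eckhardt, Hiptmair, Hohage, Schumacher and Wardetzky [9] obtained rates for a geometric regularization of obstacle scattering by assuming such a condition, and noted that no verification was known. We are not aware of an earlier determination of the Hölder exponent for a perimeter-penalized inverse obstacle problem.

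Let $H$ be the mean curvature of $\Gamma=\partial\omega^*$, and let $a$ be the normal derivative of $u_{\omega^*}$ on $\Gamma$. We attach an index $\mu^*\in[0,\infty]$ to the quotient $H/a$. Our main result, Theorem 3.5, is that the optimal exponent of the error $|\omega\triangle\omega^*|$ is
$$
\alpha^*=\min\Big\{\frac{\mu^*}{1+\mu^*},\ \frac23\Big\}.\tag{1.1}
$$
It holds for every $C^\infty$ obstacle with connected exterior and every nonzero flux, with no smallness or nonlinearity assumption. We then prove that $\alpha^*>0$ exactly when $\Gamma$ and $H/a$ are analytic. In particular, *for a nonnegative flux, the perimeter gives a Hölder rate if and only if the obstacle is analytic*. The choice of flux matters: for one and the same disk, every exponent in $[0,2/3]$ occurs.

**Outline of the article.** Section 2 defines the errors and the index $\mu^*$, and expands the perimeter and the measurement for Lipschitz competitors. Section 3 compares $\mathcal L_\eta$ with a quadratic functional in finite dimension and proves (1.1). Section 4 gives the geometric meaning of $\mu^*$.

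## 2 Reconstruction errors and expansions around the obstacle

### 2.1 Three reconstruction errors

Throughout, $\omega^*$ is a nonempty open set with $C^\infty$ boundary $\Gamma$, its closure lies in the interior of $K$, and $A^*=\Omega\setminus\overline{\omega^*}$ is connected. We write $\nu$ for its outer normal, $H=\operatorname{div}_\Gamma\nu$, $u^*=u_{\omega^*}$ and $a=\partial_\nu u^*\in C^\infty(\Gamma)$.

For small $h\in C^2(\Gamma)$, let $\omega_h$ be the perturbation of $\omega^*$ bounded by $\{x+h(x)\nu(x):x\in\Gamma\}$. We fix $\varepsilon$ such that $\omega_h\in\mathcal O_\varepsilon$ whenever $\|h\|_{C^2}$ is small enough. Every sufficiently small $\varepsilon$ has this property.

We use two standard facts ([12, Section 2.4] and [7, Theorem 2.2 and its proof]).

- The sets in $\mathcal O_\varepsilon$ are uniformly Lipschitz. Hence their perimeters are bounded, and $\omega$ and its complement satisfy uniform lower density estimates. The Poincaré, interpolation and lifting inequalities on $\partial\omega$ have uniform constants.
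- The class $\mathcal O_\varepsilon$ is compact for the distance $|\omega\triangle\omega'|$. For this distance $F$ is continuous and $\mathcal P$ is lower semicontinuous.

Thus $\mathcal L_\eta$ has minimizers for every $\eta\ge0$. With suprema taken over the data of noise level at most $\delta$, set
$$
\overline{\mathcal E}(\delta)=\inf_{\eta>0}\ \sup_{g_{\rm D}}\ \sup_{\omega\in\operatorname{argmin}\mathcal L_\eta}|\omega\triangle\omega^*|,\qquad
\underline{\mathcal E}(\delta)=\sup_{g_{\rm D}}\ \inf_{\eta>0}\ \inf_{\omega\in\operatorname{argmin}\mathcal L_\eta}|\omega\triangle\omega^*|,
$$
$$
\mathcal E_0(\delta)=\sup_{g_{\rm D}}\ \inf_{\omega\in\operatorname{argmin}\mathcal L_0}|\omega\triangle\omega^*| .
$$
In $\overline{\mathcal E}$, the weight is chosen before the data are seen and the worst minimizer is taken. In $\underline{\mathcal E}\le\overline{\mathcal E}$, the best weight and the best minimizer are taken for each datum. The *exponent* of an error $\mathcal E$ is the supremum of the $\alpha\ge0$ such that $\mathcal E(\delta)=O(\delta^\alpha)$ as $\delta\to0$.

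Norms and scalar products without subscript are those of $L^2$. Constants may depend on $\Omega,K,\varepsilon,g_{\rm N},\omega^*$ and on the exponents fixed in a statement. They never depend on $\omega$, $\delta$, $\eta$, or on the index $j$ and the cutoff $\lambda$ introduced below.

### 2.2 The linearized problem

For $f\in L^2(\Gamma)$ and $\phi\in L^2(\partial\Omega)$, let $v_f$ and $w_\phi$ solve $Lv_f=Lw_\phi=0$ in $A^*$ with
$$
v_f=f,\quad w_\phi=0\ \text{ on }\Gamma,\qquad \partial_nv_f=0,\quad \partial_nw_\phi=\phi\ \text{ on }\partial\Omega ,
$$
where $v_f$ is defined by transposition. Put $Tf=v_f|_{\partial\Omega}$. Green's formula gives $T^*\phi=\partial_\nu w_\phi|_\Gamma$.

Both operators map $L^2$ into every Sobolev space, and both are injective by uniqueness in the Cauchy problem. Hence there are orthonormal bases $(e_j)$ of $L^2(\Gamma)$ and $(\phi_j)$ of $L^2(\partial\Omega)$, and positive numbers $\sigma_j\downarrow0$, with
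$$
Te_j=\sigma_j\phi_j,\qquad T^*\phi_j=\sigma_je_j .
$$

**Lemma 2.1.** *For all $k\in\mathbb N$ and $\kappa\in(0,1)$,*
$$
\|T^*\phi\|_{C^k}\le C\|T^*\phi\|^{1-\kappa}\|\phi\|^\kappa,\qquad \|e_j\|_{C^k}+\|\phi_j\|_{C^k}\le C\sigma_j^{-\kappa},\qquad\sum_j\sigma_j^\kappa<\infty.\tag{2.1}
$$
*Moreover, there is $\gamma>0$ such that*
$$
\mathcal H^{d-1}(\{|a|\le\tau\})\le C\tau^\gamma\qquad\text{for all }\tau>0.\tag{2.2}
$$

*Proof.* The first inequality, and the same one for $T$, follow by interpolation between $L^2$ and a Sobolev space of high order. They imply the second. The singular values of a smoothing operator on a compact manifold decay faster than any power of $j$, which gives the third statement.

Suppose that $a$ vanishes to infinite order at $x\in\Gamma$. By the equation, each derivative of $u^*$ on $\Gamma$ is a tangential differential operator applied to $a$. So $u^*$ vanishes to infinite order at $x$. Its odd reflection in normal coordinates solves $\Delta_gu=u$ for a Lipschitz metric $g$. Such equations have the strong unique continuation property [4], so $u^*\equiv0$. This contradicts $g_{\rm N}\ne0$.

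Thus near each point of $\Gamma$, in a chart, a directional derivative of $a$ of some order $k\ge0$ stays away from zero. If $|f^{(k)}|\ge c$ on an interval and $k\ge1$, then $|\{|f|\le\tau\}|\le C\tau^{1/k}$. Fubini's theorem and a finite covering give (2.2). ∎

In particular, $b=H/a$ is defined almost everywhere on $\Gamma$.

**Definition 2.2.** If $b\notin L^2(\Gamma)$, set $\mu^*=0$. Otherwise, set $b_j=\langle b,e_j\rangle$ and
$$
\mu^*=\sup\{\mu\ge0:\ b_j=O(\sigma_j^\mu)\}\in[0,\infty].
$$

By (2.1),
$$
\sum_j|b_j|\sigma_j^{-\mu}<\infty\qquad\text{for }0\le\mu<\mu^*.\tag{2.3}
$$

### 2.3 Expansions for Lipschitz competitors

Elements of $\mathcal O_\varepsilon$ close to $\omega^*$ need not be normal graphs, and their normals need not be close to $\nu$. We therefore replace shape derivatives by two classical devices: calibration by the signed distance (see, e.g., [11]) and a reciprocity identity (see [3]).

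Let $s$ be the signed distance to $\Gamma$, positive outside $\omega^*$. Fix $\rho_0\in(0,1]$ such that the tube $\{|s|\le\rho_0\}$ lies in $K$, both $s$ and the projection $\pi$ onto $\Gamma$ are smooth there, and $|s\Delta s|\le1$ there. For $\omega\in\mathcal O_\varepsilon$, set
$$
y=F(\omega^*)-F(\omega),\qquad t=|\omega\triangle\omega^*|,\qquad\rho=\sup_{\omega\triangle\omega^*}|s| .
$$
We write $y(\omega)$, $t(\omega)$, and so on, when several sets are involved.

We have $\partial\omega\subset\{|s|\le\rho\}$. The density estimates in the balls $B(x,|s(x)|)$, for $x\in\omega\triangle\omega^*$, give $\rho\le Ct^{1/d}$. In this subsection $t$ is small enough that $2\rho<\rho_0$.

Let $\nu_\omega$ be the outer normal of $\omega$ and $\chi_\omega=\mathbf 1_\omega-\mathbf 1_{\omega^*}$. Define
$$
h_\omega(x)=\int_{-\rho_0}^{\rho_0}\chi_\omega(x+r\nu(x))\,dr\quad(x\in\Gamma),\qquad D=\int_{\omega\triangle\omega^*}|s|,\qquad S=\int_{\partial\omega}s^2,
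$$
$$
E=\int_{\partial\omega}(1-\nu_\omega\cdot\nabla s),\qquad G=E+S,\qquad q=\min\{t,\sqrt{SG}\}.
$$
The quantity $G$ plays the role of a squared $H^1$ distance. For $\omega=\omega_h$ we have $h_\omega=h$ and $G\le C\|h\|_{C^1}^2$.

For a smooth vector field $Z$, the divergence theorem and normal coordinates give
$$
\int_{\partial\omega}Z\cdot\nu_\omega-\int_\Gamma Z\cdot\nu=\int\chi_\omega\operatorname{div}Z=\int_\Gamma h_\omega\operatorname{div}Z+O\big(\|Z\|_{C^2(|s|\le\rho)}D\big).\tag{2.4}
$$
The first equality with $Z=s^2\nabla s$ shows that $D\le S$. A subset of $\mathbb R$ of measure $\ell$ satisfies $\int|r|\,dr\ge\ell^2/4$, and we apply this on each normal line. We obtain
$$
t^2+\|h_\omega\|^2\le CD,\qquad D\le q\le G,\qquad\|h_\omega\|_{L^1}\le Ct.\tag{2.5}
$$
Taking $Z=\nabla s$ in (2.4) gives
$$
\mathcal P(\omega)-\mathcal P(\omega^*)=E+\langle H,h_\omega\rangle+O(D)\ \ge\ -Ct.\tag{2.6}
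$$

**Lemma 2.3.** *Let $f$ vanish on $\Gamma$ and satisfy $\|f\|_{C^2(|s|\le2\rho)}\le\Lambda$. There is $\tilde f\in H^1(\Omega)$ equal to $f$ on $\partial\omega$ with $\|\tilde f\|_{H^1}^2\le C\Lambda^2q$.*

*Proof.* We construct two extensions and keep the smaller one.

We have $|f|\le\Lambda|s|$ and $|\nabla f-(\partial_\nu f\circ\pi)\nabla s|\le C\Lambda|s|$. The tangential gradient of $s$ on $\partial\omega$ satisfies $|\nabla_{\partial\omega}s|^2\le2(1-\nu_\omega\cdot\nabla s)$. Hence
$$
\|f\|^2_{H^{1/2}(\partial\omega)}\le C\|f\|_{L^2(\partial\omega)}\|f\|_{H^1(\partial\omega)}\le C\Lambda^2\sqrt{SG},
$$
and the usual lifting gives the first extension.

The second is $\operatorname{sgn}(f)\,\big(|f|-2\Lambda\operatorname{dist}(\cdot,\partial\omega)\big)_+$. It vanishes on $\{|s|=2\rho\}$ and is extended by zero outside the tube. Its gradient is bounded by $3\Lambda$. It is nonzero only at points $x$ with $\operatorname{dist}(x,\partial\omega)<|s(x)|/2$. For such $x$, the ball $B(x,|s(x)|)$ lies on one side of $\Gamma$ and contains a ball of half its radius centered on $\partial\omega$. So $\omega\triangle\omega^*$ fills a fixed fraction of it. By the weak-type maximal inequality, these points form a set of measure at most $Ct$. The squared $H^1$ norm is therefore at most $C\Lambda^2t$. ∎

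The next estimate is the key to the paper. Up to an error of infinite order in $t$, the nonlinear part of the measurement is damped almost as strongly as the linear part.

**Proposition 2.4.** *Let $\kappa\in(0,1)$ and $N\in\mathbb N$. For all $\phi\in L^2(\partial\Omega)$ with $\|\phi\|=1$,*
$$
|\langle y-T(ah_\omega),\phi\rangle|\le C\big(\|T^*\phi\|^{1-\kappa}q+t^N\big).
$$

*Proof.* Extend $u^*$ and $w_\phi$ across $\Gamma$ by Seeley's extension operator in the variable $s$, and call the extensions $U$ and $W$. By elliptic regularity, all their $C^k$ norms in the tube are bounded uniformly in $\phi$. The functions $LU$ and $LW$ vanish for $s\ge0$, and $\rho\le Ct^{1/d}$. So they are $O(t^N)$ on $A=\Omega\setminus\overline\omega$.

On $\Gamma$, each derivative of $W$ is a tangential differential operator applied to $T^*\phi$. Taylor's formula of order $dN$ in $s$, together with (2.1), gives
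$$
\|W\|_{C^3(|s|\le2\rho)}\le\Lambda:=C\big(\|T^*\phi\|^{1-\kappa}+t^N\big).
$$
Let $\tilde U,\tilde W$ be given by Lemma 2.3, and let $z=U-u_\omega$. Then $z=y$ on $\partial\Omega$, $z=U$ on $\partial\omega$, and
$$
(z,\zeta)_{H^1(A)}=\int_A\zeta\,LU\qquad\text{for all }\zeta\in H^1(A)\text{ vanishing on }\partial\omega .
$$
Taking $\zeta=z-\tilde U$ gives $\|z\|_{H^1(A)}\le C(\sqrt q+t^N)$. Taking $\zeta=W-\tilde W$ then gives
$$
(z,W)_{H^1(A)}=(z,\tilde W)_{H^1(A)}+O(t^N)=O(\Lambda q+t^N).
$$
On the other hand, by Green's formula,
$$
(z,W)_{H^1(A)}=\int_Az\,LW+\langle y,\phi\rangle-\int_{\partial\omega}U\nabla W\cdot\nu_\omega .
$$
On $\Gamma$, the field $Z=U\nabla W$ vanishes and $\operatorname{div}Z=a\,T^*\phi$. By (2.4), the last integral equals $\langle ah_\omega,T^*\phi\rangle+O(\Lambda D)$. Since $D\le q$, the result follows. ∎

**Lemma 2.5.** *For every $\beta>0$ there are $C_\beta,t_\beta>0$ such that $S\le\beta G+C_\beta\|y\|^2$ whenever $t\le t_\beta$.*

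*Proof.* Fix a small $r>0$ and a maximal $r$-separated family $(x_i)$ in $\Gamma$. Choose $\psi_i\in C_c^\infty(B(x_i,4r);[0,1])$ equal to $1$ on $B(x_i,3r)$.

If $\rho<r$, the balls $B(x_i,2r)$ cover $\partial\omega$. Also $\partial\omega$ meets the normal line through $x_i$ within distance $r$ of $x_i$, so $\int_{\partial\omega}\psi_i\ge cr^{d-1}$. Poincaré's inequality on a Lipschitz graph gives
$$
\int_{\partial\omega\cap B(x_i,4r)}s^2\le Cr^2\int_{\partial\omega\cap B(x_i,Cr)}|\nabla_{\partial\omega}s|^2+Cr^{1-d}\Big(\int_{\partial\omega}s\psi_i\Big)^2 .
$$
By (2.4) with $Z=s\psi_i\nabla s$,
$$
\Big|\int_{\partial\omega}s\psi_i\Big|\le|\langle h_\omega,\psi_i\rangle|+C_rD+\rho E .
$$
The functions $aT^*\phi$ are dense in $L^2(\Gamma)$, because $T$ is injective and $a\ne0$ almost everywhere. Approximate each $\psi_i|_\Gamma$ by one of them with error at most $\tau$. Proposition 2.4 with $N=2$ and (2.5) give
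$$
|\langle h_\omega,\psi_i\rangle|\le C\tau\sqrt G+C_{r,\tau}(\|y\|+q).
$$
Since $S\le C\rho^2$ and $E\le C$, we have $q^2+D^2+\rho^2E^2\le C\rho^2G$. The balls $B(x_i,Cr)$ have bounded overlap, so summing over $i$ gives
$$
S\le\big(Cr^2+C_r\tau^2+C_{r,\tau}\rho^2\big)G+C_{r,\tau}\|y\|^2 .
$$
It remains to choose $r$, then $\tau$, then $t_\beta$. ∎

## 3 The exact rate for the penalized problem

### 3.1 Preliminaries: a finite-dimensional reduction

For small $\lambda>0$, let $X_\lambda$ be the span of the $e_j$ with $\sigma_j\ge\lambda$, and let $\Pi_\lambda$ be the orthogonal projection onto $X_\lambda$. Set
$$
m_j(\omega)=\sigma_j^{-1}\langle y(\omega),\phi_j\rangle,\qquad M_\lambda(\omega)=\sum_{\sigma_j\ge\lambda}m_j(\omega)e_j .
$$
We write $X\lessapprox Y$ if, for every $\kappa>0$, $X\le C_\kappa\lambda^{-\kappa}Y$. For instance, $\dim X_\lambda\le\sum_j(\sigma_j/\lambda)^\kappa$ shows that $\dim X_\lambda\lessapprox1$.

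**Lemma 3.1.** *Fix $p>0$. For $\lambda$ small enough, the following hold.*

*(i) For $f\in X_\lambda$, $\ \|f\|_{C^2}\lessapprox\|f\|\lessapprox\|af\|$.*

*(ii) Let $t(\omega)\le\lambda^p$. For $\kappa\in(0,1)$ and $\sigma_j\ge\lambda$,*
$$
|m_j-\langle ah_\omega,e_j\rangle|\le C\sigma_j^{-\kappa}q,\qquad|m_j|\le C\sigma_j^{-\kappa}t .
$$
*Moreover, $\|M_\lambda(\omega)\|\lessapprox t$ and $\|y-TM_\lambda(\omega)\|\le C\lambda$.*

*(iii) If $\|h_0\|_{C^2}\le r\le\lambda^p$, there is $h$ with $\|h\|_{C^2}\le2r$, $\|h-h_0\|_{C^2}\lessapprox r^2$ and $M_\lambda(\omega_h)=\Pi_\lambda(ah_0)$.*

*(iv) If $f\in X_\lambda$ and $\|f\|\le\lambda^p$, there is $\omega\in\mathcal O_\varepsilon$ with $M_\lambda(\omega)=f$ and $t(\omega)^2+G(\omega)\lessapprox\|f\|^2$.*

*Proof.* (i) The first inequality follows from (2.1) and $\dim X_\lambda\lessapprox1$. In particular $\|f\|_\infty\le B_0\|f\|$ on $X_\lambda$, with $B_0\lessapprox1$. By (2.2),
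$$
\|f\|^2\le\tau^{-2}\|af\|^2+C\tau^\gamma B_0^2\|f\|^2 .
$$
Choosing $\tau$ with $C\tau^\gamma B_0^2=1/2$ gives the second inequality.

(ii) Choose $N$ with $p(N-2)\ge1$, so that $t^N\le\lambda t^2\le C\lambda q$. Proposition 2.4 with $\phi=\phi_j$ gives the first estimate. The next two follow from (2.1), (2.5) and $q\le t$.

The vector $y-TM_\lambda(\omega)$ is the projection of $y$ onto the closed span of the $\phi_j$ with $\sigma_j<\lambda$. A unit vector $\phi$ in this span satisfies $\|T^*\phi\|\le\lambda$. By Proposition 2.4, (2.1) and (2.5),
$$
|\langle y,\phi\rangle|\le C(\lambda^{1-\kappa}t+t^N),
$$
which is at most $C\lambda$ if $\kappa\le p$.

(iii) By (i), the operator $\Pi_\lambda a^2\Pi_\lambda$ is invertible on $X_\lambda$. Put $Rf=a\,(\Pi_\lambda a^2\Pi_\lambda)^{-1}f$. Then $\Pi_\lambda(aRf)=f$ and $\|Rf\|_{C^2}\le B\|f\|$, with $B\lessapprox1$.

For $f\in X_\lambda$ with $\|f\|\le r/B$, set
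$$
h=h_0+Rf,\qquad\Psi(f)=\Pi_\lambda(ah)-M_\lambda(\omega_h).
$$
We have $\|h\|_{C^2}\le2r$, so (ii), used with $p/2$, gives $\|\Psi(f)\|\lessapprox r^2$. Since $r\le\lambda^p$, the continuous map $\Psi$ sends the ball of radius $r/B$ into itself for small $\lambda$. By Brouwer's theorem it has a fixed point $f$. This point satisfies $\|f\|\lessapprox r^2$ and $M_\lambda(\omega_h)=\Pi_\lambda(ah_0)$.

(iv) Apply (iii), with $p/2$, to $h_0=Rf$. ∎

This already settles the problem without penalization.

**Proposition 3.2.** *The exponent of $\mathcal E_0$ is zero.*

*Proof.* Fix $p>0$ and let $\lambda=\sigma_j$ with $j$ large. Lemma 3.1(iv) gives $\omega$ with $M_\lambda(\omega)=\lambda^pe_j$, and $\|y(\omega)\|\le C\lambda$ by (ii). For $g_{\rm D}=F(\omega)$, every minimizer $\omega'$ of $\mathcal L_0$ satisfies $F(\omega')=F(\omega)$, hence $M_\lambda(\omega')=\lambda^pe_j$.

If $t(\omega')\le\lambda^{2p}$, then (ii) gives $\lambda^p\lessapprox\lambda^{2p}$, which is false for large $j$. Thus $\mathcal E_0(C\sigma_j)\ge\sigma_j^{2p}$ for large $j$, and $p$ is arbitrary. ∎

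### 3.2 A Hölder stability estimate

When $\mu^*>0$, the first-order part of the perimeter can be read from the measurement.

**Lemma 3.3.** *Let $0<\mu<\mu^*$ and $p>0$. For $\lambda$ small and $t(\omega)\le\lambda^p$,*
$$
\tfrac12G-C\|y\|^2-C\lambda^{2\mu}\le\mathcal P(\omega)-\mathcal P(\omega^*)-\langle b,M_\lambda(\omega)\rangle\le CG+C\lambda^{2\mu}.
$$

*Proof.* By (2.3), $\|b-\Pi_\lambda b\|\le C\lambda^\mu$. Using (2.3) again and Lemma 3.1(ii),
$$
\langle H,h_\omega\rangle=\langle b,ah_\omega\rangle=\langle b,M_\lambda(\omega)\rangle+O(q+\lambda^\mu\|h_\omega\|).
$$
By (2.5) and (2.6), the middle term in the statement is therefore $G+O(\sqrt{SG}+\lambda^{2\mu})$. Lemma 2.5 gives $C\sqrt{SG}\le\frac12G+C'\|y\|^2$ for small $t$. ∎

**Theorem 3.4.** *Let $0<\theta\le1$ with $\theta<\mu^*$. There are $c,C>0$ such that, for every $\omega\in\mathcal O_\varepsilon$,*
$$
c\,|\omega\triangle\omega^*|^2\le\mathcal P(\omega)-\mathcal P(\omega^*)+C\|F(\omega)-F(\omega^*)\|^{\frac{2\theta}{1+\theta}} .
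$$

This is a variational source condition on the whole class. Among competitors whose perimeter does not exceed that of $\omega^*$, it gives Hölder stability with exponent $\theta/(1+\theta)$.

*Proof.* *Step 1: competitors close to $\omega^*$.* Let $t>0$ be small and $\lambda=t^{2/\theta}$. For $\sigma_j\ge\lambda$ we have both $|m_j|\le\sigma_j^{-1}\|y\|$ and $|m_j|\le C\sigma_j^{-\kappa}t$. Choosing $\kappa$ with $\theta+\kappa<\mu^*$, we get from (2.3)
$$
|\langle b,M_\lambda(\omega)\rangle|\le C\|y\|^\theta t^{1-\theta}.
$$
Lemma 3.3 with $\mu=\theta$ and (2.5) give
$$
ct^2\le\mathcal P(\omega)-\mathcal P(\omega^*)+C\big(\|y\|^\theta t^{1-\theta}+\|y\|^2+t^4\big).
$$
Since $\|y\|$ is bounded, Young's inequality proves the theorem for $t\le t_1$, with some $t_1>0$.

*Step 2: the other competitors.* It suffices to find $c_1>0$ such that $t\ge t_1$ implies $\|y\|\ge c_1$ or $\mathcal P(\omega)-\mathcal P(\omega^*)\ge c_1$. If there is none, compactness gives $\omega\ne\omega^*$ with $F(\omega)=F(\omega^*)$ and $\mathcal P(\omega)\le\mathcal P(\omega^*)$. We exclude this by Schiffer's classical argument.

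Let $A=\Omega\setminus\overline\omega$, and let $A_0$ be the union of the components of $A\cap A^*$ adjacent to $\partial\Omega$. By unique continuation, $u_\omega=u^*$ on $A_0$. Both states are continuous up to their obstacles, so $u^*$ vanishes on the boundary of $A^*\setminus\overline{A_0}$. By the maximum principle it vanishes in this open set. As $u^*$ is analytic and nonzero in $A^*$, the set is empty.

Hence $\omega\subset\omega^*$ and $u_\omega=u^*$ on $A^*$. The maximum principle now gives $u_\omega=0$ on $A\cap\omega^*$. By analyticity of $u_\omega$, no point of $\Gamma$ lies in $A$, so $\Gamma\subset\partial\omega$. The inequality between the perimeters forces $\partial\omega=\Gamma$, and then $\omega=\omega^*$. ∎

### 3.3 The optimal exponent

**Theorem 3.5.** *The exponents of $\overline{\mathcal E}$ and $\underline{\mathcal E}$ are both equal to*
$$
\alpha^*=\min\Big\{\frac{\mu^*}{1+\mu^*},\ \frac23\Big\},
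$$
*with $\alpha^*=2/3$ if $\mu^*=\infty$. Moreover, let $0<\mu\le2$, $\mu<\mu^*$ and $\eta=\delta^{2/(1+\mu)}$. Then, for every $\kappa>0$ and small $\delta$, all minimizers of $\mathcal L_\eta$ satisfy*
$$
|\omega\triangle\omega^*|+G(\omega)^{1/2}\le C_\kappa\,\delta^{\frac\mu{1+\mu}-\kappa}.\tag{3.1}
$$

Thus no rule for choosing $\eta$, even one that uses the data and the true obstacle, achieves an exponent above $\alpha^*$. A minimizer may touch the cone constraint, so the proof uses no Euler–Lagrange equation. It compares the minimizer with the smooth sets of Lemma 3.1(iv).

*Proof.* *Step 1: comparison with a quadratic functional.* Assume $\mu^*>0$. Fix $\mu_0\in(0,\mu^*)$ and take $\lambda=\delta^k$ with $k=\max\{4,1/\mu_0\}$. Then $\lambda\le\delta^4$ and $\lambda^{2\mu_0}\le\delta^2$. Put
$$
\xi=F(\omega^*)-g_{\rm D},\qquad Q(f)=\tfrac12\|Tf-\xi\|^2+\eta\langle b,f\rangle\quad(f\in X_\lambda).
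$$
Fix $p>0$. Let $\omega$ be a minimizer with $t(\omega)\le\delta^p$, and write $M=M_\lambda(\omega)$. Given $f\in X_\lambda$ with $\|f\|\le\delta^p$, let $\omega'$ be the set provided by Lemma 3.1(iv).

By Lemma 3.1(ii), the misfits of $\omega$ and $\omega'$ are $\frac12\|TM-\xi\|^2+O(\lambda)$ and $\frac12\|Tf-\xi\|^2+O(\lambda)$. Applying Lemma 3.3 to both sets in the inequality $\mathcal L_\eta(\omega)\le\mathcal L_\eta(\omega')$, we obtain
$$
Q(M)-Q(f)+\frac\eta2G(\omega)\le C\eta\|y(\omega)\|^2+C_\kappa\delta^{-\kappa}\eta\|f\|^2+C\eta\delta^2+C\delta^4\tag{3.2}
$$
for every $\kappa>0$. This holds for small $\delta$, uniformly in $\eta>0$.

*Step 2: proof of (3.1).* Let $r=\delta^{\mu/(1+\mu)}$, so that $r=\eta^{\mu/2}$ and $\delta^2=\eta r^2$. Comparing a minimizer $\omega$ with $\omega^*$ gives
$$
\mathcal P(\omega)-\mathcal P(\omega^*)\le r^2/2,\qquad\|y\|\le2\delta+C\sqrt\eta .
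$$
By Theorem 3.4, $t(\omega)\le\delta^p$ for some $p>0$ and all small $\delta$. So Step 1 applies, after decreasing $p$ if necessary.

Choose $f=-\eta(T^*T+\eta)^{-1}\Pi_\lambda b$. Since $\eta\sigma^\mu/(\sigma^2+\eta)\le\eta^{\mu/2}$, (2.3) gives $\|f\|\le Cr$. With $g=M-f$,
$$
Q(M)-Q(f)=\tfrac12\|Tg\|^2-\langle Tg,\xi\rangle-\eta\langle f,g\rangle\ge\tfrac14\|Tg\|^2-\delta^2-\eta\|f\|\,\|M\| .
$$
By Lemma 3.1(ii) and (2.5), $\|M\|\lessapprox\sqrt G$ and $\|y\|\le\|Tg\|+Cr$. We insert these bounds in (3.2) and absorb $C\eta\|Tg\|^2$, which is possible because $\eta\to0$. Dividing by $\eta$ gives
$$
G\lessapprox r^2+r\sqrt G .
$$
Hence $t^2\le CG\lessapprox r^2$, which is (3.1). The exponent of $\overline{\mathcal E}$ is therefore at least $\alpha^*$. This is trivially true as well when $\mu^*=0$.

*Step 3: a Hölder rate forces $\mu^*>0$.* We now make no assumption on $\mu^*$. Let $\alpha\in(0,1)$ be smaller than the exponent of $\underline{\mathcal E}$; we must prove that $\alpha\le\alpha^*$. For small $\delta$ and every datum of noise level at most $\delta$,
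$$
\text{there are }\eta>0\text{ and a minimizer }\omega\text{ of }\mathcal L_\eta\text{ with }t(\omega)\le\delta^\alpha.\tag{3.3}
$$
Let $\omega'\in\mathcal O_\varepsilon$ satisfy $\|y(\omega')\|\le\delta$, and use (3.3) with $g_{\rm D}=F(\omega')$. Then $\eta\mathcal P(\omega)\le\mathcal L_\eta(\omega')=\eta\mathcal P(\omega')$. By (2.6),
$$
\|y(\omega')\|\le\delta\quad\Longrightarrow\quad\mathcal P(\omega^*)-\mathcal P(\omega')\le C\delta^\alpha.\tag{3.4}
$$
In this step $\lambda$ is a free small parameter. Let $ab^\lambda$, with $b^\lambda\in X_\lambda$, be the orthogonal projection of $H$ onto $aX_\lambda$, and put $H^\lambda=H-ab^\lambda$. Then
$$
\Pi_\lambda(aH^\lambda)=0,\qquad\langle H,H^\lambda\rangle=\|H^\lambda\|^2,\qquad\|H^\lambda\|_{C^2}\lessapprox1 .
$$
The last bound follows from $\|ab^\lambda\|\le\|H\|$ and Lemma 3.1(i).

Apply Lemma 3.1(iii) to $h_0=-\lambda^{\alpha/2}H^\lambda$. The resulting set satisfies $M_\lambda(\omega_h)=0$, hence $\|y(\omega_h)\|\le C\lambda$. By (2.6),
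$$
\big|\mathcal P(\omega^*)-\mathcal P(\omega_h)-\lambda^{\alpha/2}\|H^\lambda\|^2\big|\lessapprox\lambda^\alpha .
$$
Comparison with (3.4) gives $\|H^\lambda\|\lessapprox\lambda^{\alpha/4}$.

Lemma 3.1(i), applied in $X_{\lambda/2}$, now yields $\|b^\lambda-b^{\lambda/2}\|\le C\lambda^{\alpha/5}$. Thus $b^{\lambda/2^i}$ converges in $L^2$ as $i\to\infty$, necessarily to $b=H/a$, and $\|b-b^\lambda\|\le C\lambda^{\alpha/5}$. For $\lambda=2\sigma_j$ we have $b^\lambda\perp e_j$, so $|b_j|\le C\sigma_j^{\alpha/5}$. Hence $\mu^*>0$.

*Step 4: approximate normal equations.* Step 1 is now available, and we return to $\lambda=\delta^k$. Let $\eta,\omega$ be given by (3.3), and put $r=\delta^\alpha$ and $\xi_i=\langle\xi,\phi_i\rangle$. By Lemma 3.1(ii), $\|M\|+\|y\|\lessapprox r$.

For an index $i$ with $\sigma_i\ge\delta$, use (3.2) with $f=M\pm re_i$. We have $\delta^4\le\sigma_i^2r^2$ and
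$$
Q(M\pm re_i)-Q(M)=\pm r\big(\sigma_i^2m_i-\sigma_i\xi_i+\eta b_i\big)+\tfrac12\sigma_i^2r^2 .
$$
The two signs give $|\eta b_i-\sigma_i\xi_i|\lessapprox(\sigma_i^2+\eta)r$. Consequently, for fixed $\beta\in(0,\alpha)$ and small $\delta$,
$$
|\eta b_i-\sigma_i\xi_i|\le(\sigma_i^2+\eta)\,\delta^\beta\qquad\text{whenever }\sigma_i\ge\delta.\tag{3.5}
$$

*Step 5: conclusion.* We finish as in the linear converse and saturation theorems [10, 19]. For $j$ large, define $\delta$ by $\delta^{1-\beta}=2\sigma_j$. Take $\xi=\pm\delta\phi_j$, with the sign chosen so that $b_j\xi_j\le0$. Then $\sigma_j\ge\delta$ and $\sigma_j^2\delta^\beta=\sigma_j\delta/2$, so (3.5) with $i=j$ gives
$$
\eta|b_j|+\tfrac14\delta^{2-\beta}\le\eta\,\delta^\beta.\tag{3.6}
$$
In particular $|b_j|\le(2\sigma_j)^{\beta/(1-\beta)}$, which shows that $\beta/(1-\beta)\le\mu^*$.

Since $\Gamma$ is compact, $H\not\equiv0$, and we may fix $i$ with $b_i\ne0$. For large $j$ we have $\xi_i=0$, and (3.5) gives $\eta\le C\delta^\beta$. Then (3.6) yields $\delta^{2-\beta}\le C\delta^{2\beta}$ along a sequence $\delta\to0$, so $\beta\le2/3$.

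Thus $\beta\le\alpha^*$ for every $\beta<\alpha$. The exponent of $\underline{\mathcal E}$ is at most $\alpha^*$, and $\underline{\mathcal E}\le\overline{\mathcal E}$ completes the proof. ∎

**Remark 3.6.** The theorem identifies the exponent. It does not decide whether the endpoint bound $O(\delta^{\alpha^*})$ holds when $\alpha^*>0$, and it does not give the slower rate that applies when $\alpha^*=0$.

## 4 The obstacles for which there is a gain

### 4.1 Preliminaries: an adjoint Cauchy problem

Let $\mathcal N\subset A^*$ be an open set containing a collar $\{0<s<r\}$. We look for $W\in C^\infty(\mathcal N\cup\Gamma)$ such that
$$
LW=0\ \text{ in }\mathcal N,\qquad W=0\ \text{ and }\ \partial_\nu u^*\,\partial_\nu W=H\ \text{ on }\Gamma.\tag{4.1}
$$
After rescaling the adjoint state, this is the criticality condition of [7]. Here it is imposed on the true obstacle, and the equation is required only in $\mathcal N$.

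Put $v_j=v_{e_j}$ and $w_j=\sigma_j^{-1}w_{\phi_j}$. The Cauchy data of $v_j$ on $\partial\Omega$ are $(\sigma_j\phi_j,0)$, and those of $w_j$ on $\Gamma$ are $(0,e_j)$. By (2.1) and elliptic regularity,
$$
\|v_j\|_{C^k(\overline{A^*})}\le C\sigma_j^{-\kappa},\qquad\|w_j\|_{C^k(\overline{A^*})}\le C\sigma_j^{-1-\kappa}.\tag{4.2}
$$

**Lemma 4.1.** *(i) Let $W$ solve (4.1). Let $\chi$ be smooth, equal to $1$ near $\Gamma$, and compactly supported in $\mathcal N\cup\Gamma$. Then $b=\partial_\nu W$ and $|b_j|\le C\|v_j\|_{L^2(\operatorname{supp}\nabla\chi)}$.*

*(ii) If $\mu^*>0$ and $\|w_j\|_{L^2(\mathcal N)}\le C\sigma_j^{-\mu}$ for some $\mu<\mu^*$, then (4.1) has a solution.*

*Proof.* (i) Green's formula gives $b_j=\int_{A^*}v_j\,L(\chi W)$, and $L(\chi W)$ is supported in $\operatorname{supp}\nabla\chi$.

(ii) By (2.3), the series $\sum_jb_jw_j$ converges in $L^2(\mathcal N)$. Its terms solve $Lw=0$ and vanish on $\Gamma$, so it converges with all derivatives on compact subsets of $\mathcal N\cup\Gamma$. Its normal derivative on $\Gamma$ is $\sum_jb_je_j=b$. ∎

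We denote by $V$ the harmonic measure of $\partial\Omega$ in $A^*$. Thus $\Delta V=0$ in $A^*$, $V=0$ on $\Gamma$ and $V=1$ on $\partial\Omega$.

### 4.2 Hölder rates and analyticity

**Theorem 4.2.** *We have $\alpha^*>0$ if and only if $\Gamma$ is real-analytic and $H=b\,\partial_\nu u^*$ for a real-analytic function $b$ on $\Gamma$.*

*Proof.* Recall that $\alpha^*>0$ if and only if $\mu^*>0$.

*Step 1: analyticity is sufficient.* The Cauchy–Kovalevskaya theorem gives a solution of (4.1) in a collar. We use the interior stability of the Cauchy problem [2]: for each compact set $\Sigma\subset A^*$ there is $\vartheta\in(0,1)$ such that solutions of $Lv=0$ in $A^*$ satisfy
$$
\|v\|_{L^2(\Sigma)}\le C\big(\|v\|_{H^{1/2}(\partial\Omega)}+\|\partial_nv\|_{H^{-1/2}(\partial\Omega)}\big)^\vartheta\|v\|_{H^1(A^*)}^{1-\vartheta}.
$$
Together with (2.1), (4.2) and Lemma 4.1(i), this gives $|b_j|\le C\sigma_j^{\vartheta-\kappa}$. Hence $\mu^*\ge\vartheta>0$.

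*Step 2: if $\mu^*>0$, then (4.1) has a solution in a collar.* Let $\varphi(s)=e^{-\ell s}$ with $\ell$ large. The standard Carleman estimate [15, Chapter VIII] implies
$$
\|e^{\tau\varphi}z\|\le C\|e^{\tau\varphi}Lz\|\qquad\text{for }\tau\ge\tau_0\text{ and }z\in H^2_0(\{0<s<\rho_0\}).
$$
Apply it to $z=\chi(s)\,(w_j-s\,e_j\circ\pi)$, where $\chi=1$ on $[0,\rho_0/2]$ and $\chi=0$ near $\rho_0$.

Fix $\kappa\in(0,1)$ with $2\kappa<\mu^*$. By (2.1) and (4.2), $|Lz|\le C\sigma_j^{-\kappa}$ for $s\le\rho_0/2$, and $|Lz|\le C\sigma_j^{-2}$ elsewhere. Thus, for $r\le\rho_0/4$,
$$
\|z\|_{L^2(0<s<r)}\le Ce^{\tau(\varphi(0)-\varphi(r))}\sigma_j^{-\kappa}+Ce^{-\tau(\varphi(\rho_0/4)-\varphi(\rho_0/2))}\sigma_j^{-2}.
$$
For large $j$, take $\tau=C_1\log(1/\sigma_j)$, with $C_1$ large enough that the last term is bounded. Then choose $r$ with $C_1(\varphi(0)-\varphi(r))\le\kappa$. We obtain $\|w_j\|_{L^2(0<s<r)}\le C\sigma_j^{-2\kappa}$, and Lemma 4.1(ii) applies.

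*Step 3: a solution of (4.1) forces analyticity.* We use the hodograph method of Kinderlehrer, Nirenberg and Spruck [17]. Fix $x_0\in\Gamma$ and choose axes with $\nu(x_0)=(0,\dots,0,1)$. By Hopf's lemma, $Y=(x_1,\dots,x_{d-1},V(x))$ is a smooth system of coordinates on $\overline{A^*}$ near $x_0$. Write $x_d=\psi(Y)$.

The functions $Y_k$ are harmonic. Hence $\Delta_x=\sum_{k,l} A_{kl}\,\partial_{Y_k}\partial_{Y_l}$, with $A_{kl}=\nabla Y_k\cdot\nabla Y_l$. Since $\nabla V=(-\nabla'\psi,1)/\partial_d\psi$, the positive definite matrix $(A_{kl})$ is an analytic function of $\nabla\psi$. In the variables $Y$, the smooth functions $\psi,u^*,W$ solve
$$
\sum_{k,l}A_{kl}\partial_{kl}\psi=0,\qquad\sum_{k,l}A_{kl}\partial_{kl}u^*=u^*,\qquad\sum_{k,l}A_{kl}\partial_{kl}W=W\qquad\text{for }Y_d>0,
$$
with the boundary conditions
$$
u^*=0,\qquad W=0,\qquad-\operatorname{div}'\frac{\nabla'\psi}{\sqrt{1+|\nabla'\psi|^2}}=A_{dd}\,\partial_du^*\,\partial_dW\qquad\text{for }Y_d=0 .
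$$
Assign the Agmon–Douglis–Nirenberg weights $2$ to the unknowns, $0$ to the equations, and $-2,-2,0$ to the boundary conditions. The principal part of the linearized system at $Y(x_0)$ consists of three copies of one scalar elliptic operator. The principal boundary operators are the traces of $u^*$, $W$ and $-\Delta'\psi$. At a nonzero tangential frequency these are equivalent to three Dirichlet conditions. So the complementing condition holds, whether or not $a(x_0)$ vanishes.

Morrey's theorem [18, Section 6.8] states that a smooth solution of an analytic elliptic system with analytic complementing boundary conditions is analytic up to a flat boundary. Therefore $\psi$ and $W$ are analytic up to $\{Y_d=0\}$. It follows that $\Gamma$ and $b=\partial_\nu W$ are analytic near $x_0$. ∎

**Corollary 4.3.** *If $g_{\rm N}\ge0$, then $\alpha^*>0$ if and only if $\Gamma$ is analytic. For any flux, if $\partial_\nu u^*$ vanishes at a point of $\Gamma$ where $H\ne0$, then $\alpha^*=0$.*

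*Proof.* If $g_{\rm N}\ge0$, then $a>0$ by the maximum principle and Hopf's lemma. When $\Gamma$ is analytic, so are $a$ and $H$, and hence $H/a$. The second statement is immediate from Theorem 4.2. ∎

### 4.3 The exponent in the plane

**Theorem 4.4.** *Let $d=2$. Let $\theta^*$ be the supremum of the $\theta\in(0,1]$ for which (4.1) has a solution in $\mathcal N=\{0<V<\theta\}$, with $\theta^*=0$ if there is none. Then $\min\{\mu^*,1\}=\theta^*$. In particular,*
$$
\alpha^*=\frac{\theta^*}{1+\theta^*}\quad\text{if }\theta^*<1,\qquad\qquad\frac12\le\alpha^*\le\frac23\quad\text{if }\theta^*=1 .
$$

When the continuation of $W$ breaks down inside $A^*$, the rate is thus set by the level of the harmonic measure at which this first happens.

*Proof.* We use Hörmander's weighted $\bar\partial$ inequality. For $\tau\in\mathbb R$, let $\Phi=\tau V+|x|^2$ and $P=e^\Phi\bar\partial e^{-\Phi}$. Then $P^*P-PP^*=\frac12\Delta\Phi=2$. Hence $\|e^\Phi\bar\partial z\|^2\ge2\|e^\Phi z\|^2$ for $z\in C_c^\infty(A^*)$, and the same holds for $\partial$ by conjugation. Since $\Delta=4\partial\bar\partial$, we get $\|e^\Phi Lz\|\ge7\|e^\Phi z\|$. Thus
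$$
\|e^{\tau V}z\|\le C\|e^{\tau V}Lz\|\qquad\text{for all }\tau\in\mathbb R\text{ and }z\in H_0^2(A^*).\tag{4.3}
$$
Fix a small $\kappa>0$. Lift the Cauchy data of $v_j$ on $\Gamma$ and on $\partial\Omega$ by functions $z_0$ and $z_1$, supported in $\{V<\kappa\}$ and $\{V>1-\kappa\}$ respectively. By (2.1) and (4.2), this can be done with
$$
\|z_0\|_{C^2}\le C\sigma_j^{-\kappa},\qquad\|z_1\|_{C^2}\le C\sigma_j^{1-\kappa}.
$$
Apply (4.3) to $v_j-z_0-z_1$ with $e^\tau=1/\sigma_j$. Do the same for $w_j$, whose liftings have norms at most $C\sigma_j^{-\kappa}$ and $C\sigma_j^{-1-\kappa}$, now with $e^\tau=\sigma_j$. We obtain
$$
\|\sigma_j^{-V}v_j\|_{L^2(A^*)}+\|\sigma_j^{V}w_j\|_{L^2(A^*)}\le C\sigma_j^{-2\kappa}.
$$
Suppose that (4.1) is solvable in $\{0<V<\theta\}$. Lemma 4.1(i), with $\chi=1$ on $\{V\le\theta-\kappa\}$, gives $|b_j|\le C\sigma_j^{\theta-3\kappa}$. Hence $\mu^*\ge\theta^*$.

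Conversely, let $0<\theta<\min\{\mu^*,1\}$. Then $\|w_j\|_{L^2(0<V<\theta)}\le C\sigma_j^{-\theta-2\kappa}$, and Lemma 4.1(ii) applies for small $\kappa$. Hence $\theta\le\theta^*$. ∎

**Example 4.5.** Let $\omega^*$ be the unit disk and $\Omega$ the concentric disk of radius $R>1$, with polar angle $\vartheta$. The singular functions of $T$ are the Fourier modes. In terms of modified Bessel functions, the singular value of the mode $k\ge0$ is
$$
R^{-1/2}\big(I_k'(R)K_k(1)-K_k'(R)I_k(1)\big)^{-1}\sim2R^{1/2-k}\qquad(k\to\infty).
$$
By separation of variables, there are constants $c_0,c_1>0$ such that the flux $g_{\rm N}=c_0-\tau c_1\cos\vartheta$ produces $a=1-\tau\cos\vartheta$. Here $H=1$, and for $0<\tau<1$,
$$
b=\frac1{1-\tau\cos\vartheta}=\frac1{\sqrt{1-\tau^2}}\sum_{k\in\mathbb Z}e^{-|k|\operatorname{arcosh}(1/\tau)}e^{ik\vartheta}.
$$
Therefore $\mu^*=\operatorname{arcosh}(1/\tau)/\log R$, and
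$$
\alpha^*=\min\Big\{\frac{\operatorname{arcosh}(1/\tau)}{\operatorname{arcosh}(1/\tau)+\log R},\ \frac23\Big\}.
$$
For $\tau\ge1$, Corollary 4.3 gives $\alpha^*=0$. As the dipole part of the flux increases, the exponent for this fixed disk takes every value from $2/3$ down to $0$.
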